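\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfPhi}{\mathsf{\Phi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Second-Moment Analysis of One-pass Stochastic Gradient Descent\\ in Two-layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhu bounded the prediction error of a wide two-layer ReLU network, trained by stochastic gradient descent on a data stream, in terms of the spectrum of the neural tangent kernel (NTK). Their proof combines an induction along the trajectory with uniform concentration of a random kernel, obtained from VC theory. We give a short proof that needs neither. It compares the network with the NTK at only two points, the current sample and an independent test point, where second moments suffice. The proof also yields a stronger theorem: in particular, the required width depends neither on the input dimension nor on the confidence level.
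\end{abstract}

\section{Introduction}

Gradient methods train wide neural networks well, although the loss is neither convex nor smooth. One explanation is that the weights of such a network hardly move, so that its predictions evolve almost linearly under the neural tangent kernel (NTK) \cite{jacot}. For a fixed training set, making this rigorous amounts to controlling a finite Gram matrix \cite{du,su}.

When each sample is used once and then discarded, the object of interest is the error over the whole population, and the Gram matrix becomes an integral operator. Xu and Zhu \cite[Theorem 1]{xz} proved that one-pass stochastic gradient descent (SGD) then reduces the error at a rate set by the eigenvalues of this operator. Their proof has nine lemmas. It controls the kernel and the number of sign changes uniformly over the sphere, using two results on VC classes and McDiarmid's inequality. An induction then alternates between the prediction error and the movement of the weights.

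In this paper we reprove their theorem from one lemma and one proposition. Our contributions are the following.
\begin{itemize}
\item The proof is elementary and self-contained. We write each SGD step as an exact identity and center its noise using the NTK itself. All operators are then deterministic, and the effect of finite width is a single error term. This term involves only two inputs, both independent of the initialization, so the variance of a sample mean can replace uniform concentration. A crude growth bound on the residuals replaces the alternating induction.

\item The conclusion is stronger. For $T$ steps of size $\eta_t\le\theta/(t+1)$, a width of order $T^{8\theta}/\theta^6$ suffices, where \cite{xz} asks for order $d^2+(T+1)^{18\theta}/\theta^9+(\log T/\delta)^9$. The failure probability drops from $\delta+2\exp(-2m^{1/3})$ to $\delta$, and the range $\theta<1/4$ extends to $\theta<1/2$.
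\end{itemize}

\paragraph{Notation}
Throughout, $\mu$ is a probability measure on the unit sphere $\mathbb S^{d-1}$. We write $\norm{\cdot}$ for the norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, and $\ip{\cdot}{\cdot}$ for either inner product. Let $z_+=\max\{z,0\}$ and $\chi(w,x)=\mathbf 1\{\ip wx\ge0\}$. Time indices start at $0$, and an empty product is the identity.

\section{Related Work}

\paragraph{Spectral bounds with streaming data.}
The closest work is \cite{xz}. Its extension to deep networks \cite{xz24} also rests on uniform concentration of the NTK. Strasman, Surendran and Le Corff \cite{ssl} prove a bound of the same form for score matching with unbounded inputs; their finite-width term contains the factor $\sqrt{(d\log m+\log(1/\delta))/m}$. We know of no earlier proof of the theorem of \cite{xz} that avoids uniform concentration.

\paragraph{Rates under regularity assumptions.}
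Faster rates are available when the labels are bounded and the target satisfies a source condition. Regularized SGD with smooth activations is treated in \cite{ns,cgs}. Deep ReLU networks are treated in \cite{zhou}, again through a uniform kernel estimate. These results do not cover the present setting, in which the target and the noise are only square integrable.

\paragraph{Origins of the tools.}
The ingredients below have precedents, and our contribution is the way they are combined. From \cite{xz} we keep the unrolled error recursion, the martingale treatment of the noise, and an a priori growth bound: our Lemma~\ref{lem:growth} sharpens their Lemma~6. The splitting of the spectrum follows \cite{su,xz}. The exact one-step identity is the average Jacobian of Oymak and Soltanolkotabi \cite[Definition 9.1]{os}; see also \cite[Lemma 8.2]{lso}. Bounding sign changes by Gaussian anti-concentration is standard \cite{du}. Cai, Yang, Lee and Wang \cite{cai} measure linearization errors in mean square over both the initialization and the input, for an algorithm that projects the weights onto a fixed ball.

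\section{Main Result}

\subsection{Problem Setup}

The model is that of \cite{xz}. The samples $(X_t,y_t)$, $t\ge0$, are i.i.d., with $X_t\sim\mu$ and $y_t=f^*(X_t)+\xi_t$. Here $f^*\in L^2(\mu)$, and $\xi_t$ is independent of $X_t$ with mean $0$ and variance $\tau^2$. The network is
\[
f(x;W)=\frac1{\sqrt m}\sum_{i=1}^m a_i\ip{W_i}{x}_+ .
\]
The signs $a_i$ are uniform on $\{\pm1\}$ and the initial weights are $W_i(0)\sim N(0,I_d)$. They are all independent of each other and of the samples. Define the prediction error and the observed residual by
\[
\Delta_t=f^*-f(\cdot\,;W(t)),\qquad r_t=y_t-f(X_t;W(t))=\Delta_t(X_t)+\xi_t .
\]
The signs stay fixed, and SGD on the quadratic loss, with deterministic step sizes $\eta_t\ge0$, reads
\begin{equation}\label{eq:sgd}
W_i(t+1)=W_i(t)+\frac{\eta_t r_t a_i}{\sqrt m}\,\chi(W_i(t),X_t)\,X_t .
\end{equation}
Let $\calF_t$ be generated by $(W(0),a)$ and the samples with index less than $t$. We write $\E_0=\E[\,\cdot\mid\calF_0]$ for expectation given the initialization, while $\E$ averages over everything.

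\subsection{Main Theorem}

The NTK and its integral operator are
\[
\Phi(x,x')=\ip x{x'}\,\E_{w\sim N(0,I_d)}[\chi(w,x)\chi(w,x')],\qquad
\sfPhi g=\int\Phi(\cdot,x')g(x')\,\mu(dx').
\]
We have $|\Phi|\le\frac12$ and $\ip g{\sfPhi g}=\E_w|\int g(x)\chi(w,x)x\,\mu(dx)|^2\ge0$. Hence $\sfPhi$ is compact and self-adjoint, with eigenvalues $\frac12\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_i$. Let
\[
\calR(g,\ell)=\Big\|g-\sum_{i=1}^{\ell}\ip g{\phi_i}\phi_i\Big\|
\]
be the norm of the part of $g$ beyond the first $\ell$ eigenfunctions. Finally, put
\[
F=\sqrt{\norm{f^*}^2+1},\qquad \gamma=\theta e^{\theta}\sqrt{\frac{2-2\theta}{1-2\theta}} .
\]

\begin{theorem}\label{thm:main}
Let $0<\theta<\frac12$, $\eta_t\le\frac{\theta}{t+1}$, $T\ge1$ and $0<\delta<1$. Assume that
\begin{equation}\label{eq:width}
m\ge(3/\theta)^6\,(eT)^{8\theta}\,(F^2+\tau^2)^4 .
\end{equation}
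Then, with probability at least $1-\delta$ over the initialization, simultaneously for all $0\le t\le T$,
\begin{equation}\label{eq:main}
\E_0\norm{\Delta_t}\le\inf_\ell\Big\{\prod_{k=0}^{t-1}(1-\eta_k\lambda_\ell)\norm{\Delta_0}+\calR(\Delta_0,\ell)\Big\}+2c_0,
\end{equation}
where $c_0=\gamma\sqrt{F^2/\delta^2+\tau^2}$.
\end{theorem}

\begin{remark}[The theorem of Xu and Zhu]
Theorem 1 of \cite{xz} assumes $\theta<\frac14$ and
\[
m\ge c\Big(d^2+\Big(\frac{(T+1)^{2\theta}}{\theta}\Big)^9+\Big(\frac{\log T}{\delta}\Big)^9\Big)
\]
for some $c=c(\norm{f^*},\tau)$. It asserts \eqref{eq:main} with probability at least $1-\delta-2\exp(-2m^{1/3})$ and with $c_0$ replaced by
\[
c_1=\theta e^{2\theta}\sqrt{\frac{2-4\theta}{1-4\theta}\Big(\frac{F^2}{\delta^2}+\tau^2\Big)} .
\]
For $c=3^6e^2(F^2+\tau^2)^4$, the middle term of that width condition already implies \eqref{eq:width}. Since $c_0\le c_1$, Theorem~\ref{thm:main} contains their theorem.
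\end{remark}

\begin{remark}[Conventions]
Where the displays and the proofs of \cite{xz} differ, we follow the proofs. Thus we condition on both $W(0)$ and $a$, and $\eta_t$ is the step taken from $W(t)$. Also, $\calR$ is a norm rather than its square, and it includes any component in the null space of $\sfPhi$, as the eigenfunction expansion in their Lemma~2 requires.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

Set $S=(eT)^\theta\sqrt{F^2+\tau^2}\ge1$. Condition \eqref{eq:width} says exactly that $3(S^8/m)^{1/6}\le\theta$. Section~\ref{sec:overview} deduces the theorem from one kernel estimate, and Section~\ref{sec:kernel} proves that estimate.

\subsection{Proof Overview and Reduction}\label{sec:overview}

For real $p,q$ we have $q_+-p_+=(q-p)\int_0^1\mathbf 1\{(1-z)p+zq\ge0\}\,dz$. Applying this to each neuron, and using \eqref{eq:sgd} and $a_i^2=1$, gives the exact recursion
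\begin{equation}\label{eq:exact}
\Delta_{t+1}=\Delta_t-\eta_t r_t G_t,
\end{equation}
where
\[
G_t(x)=\frac1m\sum_{i=1}^m\ip x{X_t}\,\chi(W_i(t),X_t)\int_0^1\chi\big((1-z)W_i(t)+zW_i(t+1),x\big)\,dz .
\]
We need two facts about $G_t$. The first is that $|G_t|\le1$, which bounds the residuals at any width.

\begin{lemma}\label{lem:growth}
We have $\displaystyle\sum_{t<T}\eta_t^2\,\E_0r_t^2\le\gamma^2(\norm{\Delta_0}^2+\tau^2)$ and $\displaystyle\sum_{t<T}\eta_t\sqrt{\E r_t^2}\le S$.
\end{lemma}

\begin{proof}
By \eqref{eq:exact}, $|r_{t+1}|\le|\Delta_t(X_{t+1})+\xi_{t+1}|+\eta_t|r_t|$. Given $\calF_t$, the first term on the right has the same law as $|r_t|$. Minkowski's inequality therefore gives $(\E_0r_{t+1}^2)^{1/2}\le(1+\eta_t)(\E_0r_t^2)^{1/2}$. Now $\E_0r_0^2=\norm{\Delta_0}^2+\tau^2$ and $\prod_{k<t}(1+\eta_k)\le\exp(\theta\sum_{k=1}^t1/k)\le e^\theta(t+1)^\theta$, so
\begin{equation}\label{eq:growth}
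\eta_t^2\,\E_0r_t^2\le\theta^2e^{2\theta}(t+1)^{2\theta-2}\,(\norm{\Delta_0}^2+\tau^2).
\end{equation}
The first claim follows from $\sum_{k\ge1}k^{2\theta-2}\le1+\frac1{1-2\theta}$.

Because the $a_i$ are independent signs, $f(x;W(0))$ has mean $0$ and variance $\frac12$ for every unit vector $x$. Hence
\begin{equation}\label{eq:init}
\E\norm{\Delta_0}^2\le F^2 .
\end{equation}
For the second claim, take expectations and then square roots in \eqref{eq:growth}, and use $\sum_{k=1}^Tk^{\theta-1}\le T^\theta/\theta$.
\end{proof}

The second fact is that $G_t$ is close to $\Phi(\cdot,X_t)$ in mean square.

\begin{proposition}\label{prop:kernel}
For every $t<T$, we have $\big(\E\norm{G_t-\Phi(\cdot,X_t)}^2\big)^{1/2}\le3(S^2/m)^{1/6}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rewrite \eqref{eq:exact} as $\Delta_{t+1}=(\sfI-\eta_t\sfPhi)\Delta_t-v_t-\epsilon_t$, where
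\[
v_t=\eta_t\big(r_t\Phi(\cdot,X_t)-\sfPhi\Delta_t\big),\qquad
\epsilon_t=\eta_tr_t\big(G_t-\Phi(\cdot,X_t)\big).
\]
The operators $\sfP_{s,t}=\prod_{k=s}^{t-1}(\sfI-\eta_k\sfPhi)$ are deterministic contractions, and for $t\le T$,
\begin{equation}\label{eq:unroll}
\Delta_t=\sfP_{0,t}\Delta_0-\sum_{s<t}\sfP_{s+1,t}v_s-\sum_{s<t}\sfP_{s+1,t}\epsilon_s .
\end{equation}

\smallskip\noindent\emph{First term.}
On the span of $\phi_1,\dots,\phi_\ell$, the operator $\sfP_{0,t}$ has norm $\prod_{k<t}(1-\eta_k\lambda_\ell)$. Splitting $\Delta_0$ along this span and its orthogonal complement shows that $\norm{\sfP_{0,t}\Delta_0}$ is at most the infimum in \eqref{eq:main}.

\smallskip\noindent\emph{Second term.}
The function $v_s$ is $\calF_{s+1}$-measurable, and $\E[r_s\Phi(\cdot,X_s)\mid\calF_s]=\sfPhi\Delta_s$. So the summands are martingale differences, and are orthogonal under $\E_0$. Centering does not increase a second moment and $|\Phi|\le\frac12$, so Lemma~\ref{lem:growth} gives
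\[
\E_0\Big\|\sum_{s<t}\sfP_{s+1,t}v_s\Big\|^2\le\sum_{s<t}\E_0\norm{v_s}^2\le\frac14\sum_{s<t}\eta_s^2\,\E_0r_s^2\le\frac{\gamma^2}4(\norm{\Delta_0}^2+\tau^2).
\]

\smallskip\noindent\emph{Third term.}
Its norm is at most $\sum_{s<T}\norm{\epsilon_s}$. By Cauchy--Schwarz, Proposition~\ref{prop:kernel} and Lemma~\ref{lem:growth},
\[
\sum_{s<T}\E\norm{\epsilon_s}\le3(S^2/m)^{1/6}\sum_{s<T}\eta_s\sqrt{\E r_s^2}\le3(S^8/m)^{1/6}\le\theta .
\]

Adding the three terms, we obtain almost surely, for all $t\le T$,
\[
\E_0\norm{\Delta_t}\le\norm{\sfP_{0,t}\Delta_0}+\frac{\gamma\tau}2+Z,
\qquad Z=\frac\gamma2\norm{\Delta_0}+\sum_{s<T}\E_0\norm{\epsilon_s}.
\]
The variable $Z$ is a nonnegative function of the initialization and does not depend on $t$. By \eqref{eq:init}, $\E Z\le\frac12\gamma F+\theta\le\frac32\gamma F$. Markov's inequality gives $Z\le\frac32\gamma F/\delta\le\frac32c_0$ with probability at least $1-\delta$. Since $\gamma\tau\le c_0$, this proves \eqref{eq:main}.
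\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}\label{sec:kernel}

Let $u=(S^2/m)^{1/3}$, and let $X\sim\mu$ be independent of everything else. We must show that $G_t(X)-\Phi(X,X_t)$ has root mean square at most $3\sqrt u$. We compare both terms with
\[
H=\frac1m\sum_{i=1}^m\ip X{X_t}\,\chi(W_i(0),X_t)\,\chi(W_i(0),X).
\]
The pair $(X,X_t)$ is independent of $W(0)$. Given this pair, $H$ is an average of $m$ i.i.d.\ variables in $[-1,1]$ with mean $\Phi(X,X_t)$. Therefore
\begin{equation}\label{eq:variance}
\E\big(H-\Phi(X,X_t)\big)^2\le1/m\le u .
\end{equation}

Next, by \eqref{eq:sgd}, every neuron stays within distance $\rho=m^{-1/2}\sum_{s<T}\eta_s|r_s|$ of its initial position up to time $T$. Minkowski's inequality and Lemma~\ref{lem:growth} give $\E\rho^2\le S^2/m=u^3$. Consider the event
\[
B_i=\{\rho>u\}\cup\{|\ip{W_i(0)}X|\le u\}\cup\{|\ip{W_i(0)}{X_t}|\le u\}.
\]
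Each of its three parts has probability at most $u$: the first by Markov's inequality for $\rho^2$, and the other two because the inner products are standard normal.

Outside $B_i$, every $w$ on the segment from $W_i(t)$ to $W_i(t+1)$ satisfies $|w-W_i(0)|\le u$, and so $\chi(w,x)=\chi(W_i(0),x)$ for $x\in\{X,X_t\}$. The $i$-th summands of $G_t(X)$ and $H$ then agree. On $B_i$ they differ by at most $1$, since each is $\ip X{X_t}$ times a number in $[0,1]$. By convexity of the square,
\begin{equation}\label{eq:flips}
\E\big(G_t(X)-H\big)^2\le\frac1m\sum_{i=1}^m\Prob[B_i]\le3u .
\end{equation}
By Minkowski's inequality, \eqref{eq:variance} and \eqref{eq:flips} bound the root mean square by $(1+\sqrt3)\sqrt u\le3\sqrt u$. \qed

\begin{remark}
The trained weights depend on $W(0)$ and on the samples in a complicated way. They enter the argument only through the event $\{\rho>u\}$, and the union bound for $B_i$ requires no independence. This is why no supremum over inputs or weights is needed.
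\end{remark}

\section{Conclusion}

The spectral error bound of Xu and Zhu follows from an exact recursion and second-moment estimates, at a width independent of the dimension. The argument relies on the samples being independent of the initialization, and on the bound $|G_t|\le1$, which holds for all weights. Deeper networks have no such global bound, so extending the proof to them would require a substitute for Lemma~\ref{lem:growth}.

\appendix
\section{The Symmetric Initialization}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the method also recovers the variant in \cite[Remark 2]{xz}, where $m$ is even, $W_{i+m/2}(0)=W_i(0)$ and $a_{i+m/2}=-a_i$. In that case $\Delta_0=f^*$. Put $\sigma_0^2=\norm{f^*}^2+\tau^2$, and assume $\sigma_0>0$, since otherwise the error stays zero. We claim that if $5(S^8/m)^{1/6}\le\theta\sigma_0$, then \eqref{eq:main} holds with $\gamma\sigma_0$ in place of $c_0$, with probability at least $1-2\exp(-m^{1/3})$.

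Since $\Delta_0$ is deterministic, \eqref{eq:growth} gives $\sum_{t<T}\eta_t(\E_0r_t^2)^{1/2}\le S$. The argument of Section~\ref{sec:kernel}, run under $\E_0$, then yields
\[
\big(\E_0\norm{G_t-\Phi(\cdot,X_t)}^2\big)^{1/2}\le U+\sqrt{u+2V},
\]
where
\[
U=\big(\E_0(H-\Phi(X,X_t))^2\big)^{1/2},\qquad
V=\frac1m\sum_{i=1}^m\mu\{x:|\ip{W_i(0)}x|\le u\}.
\]
Neither $U$ nor $V$ depends on $t$, and $\E U\le\sqrt{2/m}\le\sqrt{2u}$ and $\E V\le u$.

McDiarmid's inequality \cite{mcd} states that a function of $n$ independent variables, which changes by at most $b$ when one variable is changed, exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/(nb^2))$. Apply it to $U$ and $V$ with $n=m/2$, $b=2/m$ and $s=m^{-1/3}\le\min\{u,\sqrt u\}$. With probability at least $1-2\exp(-m^{1/3})$,
\[
U+\sqrt{u+2V}\le(\sqrt2+1+\sqrt5)\sqrt u\le5\sqrt u .
\]
On this event, the norm of the third term of \eqref{eq:unroll} has $\E_0$-mean at most $5S\sqrt u\le\theta\sigma_0\le\gamma\sigma_0$. That of the second term has $\E_0$-mean at most $\gamma\sigma_0/2$, and the claim follows.

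\end{document}
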